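\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Worst-Case Storage Exponent of Finite Alphabet Logistic Networks\\ with One Binary Sensor per Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study logistic networks with finite control and disturbance alphabets, operated by a deterministic controller that learns only whether each inventory exceeds a fixed threshold. We assume a positive capacity margin, and write $\kappa$ for the ratio of the largest one-step inventory change to that margin. For each fixed number $n\ge2$ of nodes, we show that the logarithm of the storage needed by the worst network, measured in one-step changes, is $\kappa^{\theta_n}$ up to a factor polylogarithmic in $\kappa$, where
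$\theta_n=1-2^{-2^{n-2}}$.
The upper bound is attained by a finite state controller, and the lower bound holds even with unlimited memory. When the number of controlled arcs is also fixed, storage polynomial in $\kappa$ suffices. We relate the exponent to quantifier elimination and close with two examples.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

In a production or distribution network, inventories accumulate the difference between the flows chosen by an operator and those imposed by suppliers and customers. The operator has three resources for coping with the latter: spare capacity, storage space, and information about the inventories. A designer needs to know how much of one must be bought to make up for a lack of the others.

With exact measurements this tradeoff is well understood. Blanchini, Rinaldi and Ukovich \cite{BRU} showed that inventories can be driven into a bounded set precisely when the possible demands lie in the interior of the set of available flows; see also \cite{BMU}. The storage required is comparable to the change of inventory in one step, however small the spare capacity. Tarraf and Bauso \cite{TB} took up the problem for inputs with values in finite alphabets. They characterized the existence of robustly control invariant hyperboxes, gave a sufficient condition for global attractivity, and raised the question of how small the hyperboxes can be. Their control law reads just one bit from each node, namely the half of the hyperbox in which its inventory lies. In exchange it needs a condition that can be much stronger than that of \cite{BRU}: for each orthant, one control must move the state in that direction against every disturbance.

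Coarse measurements have been studied in other settings, including quantized stabilization with adjustable or logarithmic quantizers \cite{BL,EM} and finite state control over finite alphabets \cite{TMD}. Closest to our information structure are results on stochastic scheduling. Mohan, Gopalan and Kumar \cite{MGK} attain full throughput on certain conflict graphs knowing only which queues are empty, and Haritha and Singh \cite{HS} give throughput optimal wireless schedulers that use threshold crossings. The question we pursue is quantitative, and concerns disturbances with no statistical model.

In this paper we keep the model of \cite{TB} and its one bit per node, drop the orthant condition, and find the cost in storage. Let $L$ be the largest one-step change of an inventory, let $\epsilon>0$ be the capacity margin, and put $\kappa=L/\epsilon$. Fix $n\ge2$. For the worst network with $n$ nodes and any number of arcs, the least storage $S$ achievable by a deterministic controller satisfies
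\[
\log (S/L)=\kappa^{\theta_n+o(1)}\quad(\kappa\to\infty),\qquad \theta_n=1-2^{-2^{n-2}}.
\]
For $n=2,3,4,5$ the exponents are $1/2$, $3/4$, $15/16$ and $255/256$. Thus the worst-case storage is superpolynomial already with two nodes, but is subexponential for each fixed number of nodes. We also show that it is polynomial when the numbers of nodes and arcs are both fixed.

To our knowledge, these exponents are new for every $n$. The upper bound comes from nested loops, one per node, running on widely separated time scales. The main difficulty in the lower bound is that a controller need not be organized in this way. We prove that on our networks every successful controller separates the scales of the nodes somewhere, and that the disturbance can exploit the separation whichever order of the nodes it follows.

{\it Organization:} Section \ref{Sec:Problem} formulates and motivates the problem. The results are stated in Section \ref{Sec:Main} and proved in Section \ref{Sec:Derivation}. Section \ref{Sec:Discussion} relates them to earlier ideas, Section \ref{Sec:Examples} gives examples, and Section \ref{Sec:Conclusions} lists what remains open.

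{\it Notation:} Subscripts on states and prices denote components, $x_J$ is the restriction of $x$ to an index set $J$, and $e_i$ is the $i^{th}$ unit vector. We write $\|\cdot\|_1$, $|\cdot|$ and $\|\cdot\|_\infty$ for the $\ell_1$, Euclidean and maximum norms, and $t^+=\max\{t,0\}$. The convex hull and interior are $hull$ and $int$. The change of $x$ over a specified stretch of time is $\Delta x$. The letter $C$ stands for positive constants that depend only on $n$.

\section{Problem Setup}
\label{Sec:Problem}

\subsection{Problem Statement}

A \emph{network} is a system
\begin{equation}
\label{Eq:Dynamics}
x(t+1)=x(t)+Bu(t)-Dw(t),
\end{equation}
with $x(t)\in\mathbb R^n$, $u(t)\in\mathcal U^m$ and $w(t)\in\mathcal W^p$. The alphabets $\mathcal U,\mathcal W\subset\mathbb Z$ are finite, and $B,D$ are integer matrices. We call the columns of $B$ \emph{arcs}, and write $u^-,u^+$ for the extreme letters of $\mathcal U$.

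The \emph{reading} of node $i$ at time $t$ says whether $x_i(t)>0$. A \emph{binary-sensor controller} is a deterministic rule that computes $u(t)$ from the readings up to time $t$. It may depend on all the network data. It is \emph{finite state} if a finite automaton implements it.

\begin{definition}
A controller confines the network with storage $S$ if, for every initial state and every disturbance sequence, $x(t)\in[-S,S]^n$ for all sufficiently large $t$.
\end{definition}

Whatever the sensors, confinement requires
\begin{equation}
\label{Eq:Interior}
D\mathcal W^p\subset int(hull\{B\mathcal U^m\}).
\end{equation}
Otherwise there are $c\ne0$ and $w$ with $c\cdot(Bu-Dw)\ge0$ for all $u$, so a large initial value of $c\cdot x$ need never decrease.

\begin{definition}
For a network satisfying (\ref{Eq:Interior}), the margin $\epsilon$ is the largest number such that $Dw+[-\epsilon,\epsilon]^n\subseteq hull\{B\mathcal U^m\}$ for all $w\in\mathcal W^p$. The step size is $L=\max_{u,w}\|Bu-Dw\|_\infty$, and the condition number is $\kappa=L/\epsilon\ge1$.
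\end{definition}

It follows that, for all $c\in\mathbb R^n$ and $w\in\mathcal W^p$,
\begin{equation}
\label{Eq:Margin}
\min_{u\in\mathcal U^m}c\cdot(Bu-Dw)\le-\epsilon\|c\|_1 .
\end{equation}

\smallskip
{\bf Question 1:} Given $n$ and $\kappa$, how much storage does a binary-sensor controller need in the worst case?
\smallskip

{\bf Question 2:} Does less storage suffice when the number of arcs is fixed too?

\subsection{Relevance of the Model}

As in \cite{TB}, an arc describes a route or a process that consumes and produces goods in fixed proportions. We measure each inventory from the level of its sensor, which may be a float switch in a tank or a reorder mark in a bin. Translating by $S$ turns $[-S,S]^n$ into the hyperbox $[0,2S]^n$ with sensors at the midpoints, which is the arrangement used in \cite{TB}.

\subsection{Relevance of the Problem Statement}

Confinement asks that the state reach a hyperbox and eventually remain there, so it is a counterpart of attractivity together with invariance for controllers that do not see the state. Large $\kappa$ means operation close to capacity. Any growth of $S/L$ with $\kappa$ is caused by the sensors, as the following standard combination of demand replacement and error feedback shows.

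\begin{remark}
\label{Rem:Full}
With exact measurements, storage $2L$ suffices under (\ref{Eq:Interior}). The controller then knows $Dw(t-1)$. Fix $u^0\in\mathcal U^m$, keep a rounding error $\eta(t)\in\mathbb R^m$, initially zero, and put $z(t)=x(t)+B\eta(t)+Dw(t-1)-Bu^0$. Choose $\nu(t)\in[u^-,u^+]^m$ with $B\nu(t)=Dw(t-1)-\mathrm{sat}(z(t))$, where $\mathrm{sat}$ clips each entry to $[-\epsilon,\epsilon]$. Round $\eta(t)+\nu(t)$ to the nearest $u(t)\in\mathcal U^m$, and let $\eta(t+1)$ be the remainder. Then $\|\eta\|_\infty\le(u^+-u^-)/2$, so $\|B\eta\|_\infty\le L$. Also $z(t+1)=z(t)-\mathrm{sat}(z(t))$. Eventually $z=0$ and $\|x\|_\infty\le2L$.
\end{remark}

\section{Main Results}
\label{Sec:Main}

Throughout, $n\ge2$ and
\[
E=2^{2^{n-2}},\qquad \theta_n=1-1/E .
\]
The first two results answer Question 1.

\begin{theorem}
\label{Thm:Upper}
Every network with $n$ nodes that satisfies (\ref{Eq:Interior}) is confined by a finite state binary-sensor controller with storage $S$, where
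\[
\log(S/L)\le C\,\kappa^{\theta_n}(\log2\kappa)^{2^{n-2}+1}.
\]
\end{theorem}

\begin{theorem}
\label{Thm:Lower}
For each $n$ and every sufficiently large $\kappa$, there is a network with $n$ nodes, satisfying (\ref{Eq:Interior}) with condition number at most $\kappa$, on which every binary-sensor controller that confines with storage $S$ has
\[
\log(S/L)\ge\kappa^{\theta_n}/C .
\]
\end{theorem}

The third answers Question 2 in the affirmative.

\begin{theorem}
\label{Thm:Poly}
Every network with $n$ nodes and $m$ arcs that satisfies (\ref{Eq:Interior}) is confined by a finite state binary-sensor controller with storage $S$, where
\[
\log(S/L)\le C\,(m+2)^{2^{n-2}}\log2\kappa .
\]
\end{theorem}

\begin{remark}
The constants do not depend on $m$, $p$, the matrices or the alphabets. They do grow quickly with $n$, and we make no claim of sharpness when $n$ grows with $\kappa$. The networks in Theorem \ref{Thm:Lower} have $D=B$ and at most $C\sqrt\kappa$ arcs.
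\end{remark}

\section{Derivation of the Main Results}
\label{Sec:Derivation}

We think of a vector $c$ as a list of prices and of $c\cdot x$ as the value of the inventory. By (\ref{Eq:Margin}), the controller can lower this value for any single $c$. Since it does not know the state, it has to lower the value for several price vectors at once.

\subsection{A Nested Controller}

In this subsection and the next, we rescale the state so that $L=1$ and $\epsilon=1/\kappa$. Put $\epsilon_i=2^{i-n-1}\epsilon$ for $1\le i\le n$. Let $R_1=1$, and let $R_i$ be the least power of two with $R_i\ge4(R_1+\dots+R_{i-1})/\epsilon_1$. Put
\[
R=R_1+\dots+R_n,\qquad K=\lceil24R/\epsilon_1\rceil\le C\kappa^n .
\]
A \emph{level $i$ price} is a vector $c\in\{-1,1\}\times[-R_2,R_2]\times\dots\times[-R_i,R_i]$. Thus $1\le\|c\|_1\le R$. For such $c$, the product $c\cdot x$ involves the first $i$ components of $x$.

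\begin{definition}
\label{Def:Plan}
Fix an integer $H\ge2$, the width. A level $n$ plan is a control $u\in\mathcal U^m$. It serves a level $n$ price $c$ if $c\cdot(Bu-Dw)\le-\epsilon_n\|c\|_1$ for all $w$.

For $2\le i\le n$, a level $i-1$ plan is a list $(P_0,\dots,P_H)$ of level $i$ plans. It serves a level $i-1$ price $c$ if there are $\gamma_0,\dots,\gamma_{H+1}\in[-R_i,R_i]$, with $\gamma_0\le-R_i/2$ and $\gamma_{H+1}\ge R_i/2$, such that each $P_j$ serves both $(c,\gamma_j)$ and $(c,\gamma_{j+1})$.
\end{definition}

The numbers $\gamma_j$ may depend on $c$ and need not be ordered. A shorter list can be padded by repeating its last entry.

\begin{lemma}
\label{Lem:Controller}
Suppose that level $1$ plans $P^+$ and $P^-$ of width $H$ serve the prices $1$ and $-1$, respectively. Then a finite state binary-sensor controller confines the network with storage $2K^{(n-1)H}$.
\end{lemma}

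\begin{proof}
Put $N=K^H$, $Y=N/K$ and $T_i=N^{n-i}$. Executing a level $i$ plan takes $T_i$ time steps. A level $n$ plan is executed by applying it. A level $i-1$ plan is executed in $N$ \emph{rounds}, each of which executes one of its entries. At the start of each round we read node $i$. Let $a$ be the number of consecutive positive readings ending with this one, counted within the current execution. The round executes
\[
P_0\ \text{ if }a=0,\qquad P_j\ \text{ if }K^{j-1}\le a<K^j,\ 1\le j<H,\qquad P_H\ \text{ if }a\ge Y .
\]
The controller repeatedly reads node $1$, and executes $P^+$ if it is positive and $P^-$ otherwise. This takes finite memory, and every plan that is executed serves some price.

Fix a closed loop trajectory. We show by downward induction on $i$ that all but finitely many level $i$ executions satisfy
\begin{equation}
\label{Eq:Drift}
c\cdot\Delta x\le-\epsilon_i\|c\|_1T_i\quad\text{for every price $c$ served by the plan.}
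\end{equation}
For $i=n$ this is the definition. Assume it for some $i\ge2$, discard the exceptional executions, and put $y=x/T_i$. In a round, each component of $y$ moves by at most $1$.

\emph{Node $i$ becomes bounded.} Apply (\ref{Eq:Drift}) to $(c,\gamma_0)$, where $c$ is served by the current level $i-1$ plan. Since $\|c\|_1\le\epsilon_1|\gamma_0|/2$, a round of $P_0$ raises $y_i$ by at least $\epsilon_1/2$. Likewise a round of $P_H$ lowers it by at least $\epsilon_1/2$. Consider the readings at the $N+1$ round boundaries of one execution. If they are not all equal, then $|y_i|\le1$ just after the last change, and so $|y_i|\le Y$ at the end. If they are all equal, $|y_i|$ falls by at least $(N-Y)\epsilon_1/2-Y\ge1$. Hence eventually $|y_i|\le Y$ at both ends of each execution, and $|x_i|\le2T_{i-1}$ at all times.

\emph{The value decreases.} Take such an execution and a price $c$ that it serves. A \emph{long spell} is a maximal sequence of at least $K$ consecutive rounds with positive readings. There are at most $Y$ long spells. Every other round uses $P_0$ or $P_1$, and both of these serve $(c,\gamma_1)$.

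Suppose that a long spell has length $s$ and that its last round uses $P_j$. Then $j\ge2$ and $s\ge K^{j-1}$. All but at most $K^{j-2}\le s/K$ of its rounds use $P_{j-1}$ or $P_j$, and both of these serve $(c,\gamma_j)$. Evaluate the increment of $y$ at the price $(c,\gamma_j)$ in the rounds of this spell, and at $(c,\gamma_1)$ in rounds outside long spells. Then (\ref{Eq:Drift}) applies in all but at most $Y$ rounds, so the total is at most $-\epsilon_i\|c\|_1N+2RY$.

At an end of a long spell we have $|y_i|\le1$, unless it is also an end of the execution. The sum of $|\Delta y_i|$ over long spells is therefore at most $4Y$. Replacing every $\gamma_j$ by $\gamma_1$ changes the total by at most $8RY$. Dropping the term $\gamma_1\Delta y_i$ for the whole execution changes it by at most $2RY$. Thus
\[
c\cdot\Delta y\le-\epsilon_i\|c\|_1N+12RY\le-\epsilon_{i-1}\|c\|_1N,
\]
which completes the induction.

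Finally, by (\ref{Eq:Drift}) with $i=1$, each late execution of $P^\pm$ moves $x_1$ in the direction of its threshold, by an amount between $\epsilon_1T_1$ and $T_1$. So eventually $|x_1|\le2T_1$ too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Poly}]
We define sets $\mathcal A_i$ of affine functions on $\mathbb R^i$. Let $\mathcal A_n$ consist of the functions $c\cdot b$ for arcs $b$. A function in $\mathcal A_i$ that involves $c_i$ is a multiple of $c_i-\zeta(c_1,\dots,c_{i-1})$. Call these functions $\zeta$, together with the constants $\pm R_i$, the \emph{roots}. Let $\mathcal A_{i-1}$ consist of the functions in $\mathcal A_i$ not involving $c_i$, and one difference for each pair of roots. Then $|\mathcal A_{i-1}|+2\le(|\mathcal A_i|+2)^2$.

Call a nonempty set of level $i$ prices \emph{coherent} if no function in $\mathcal A_i$ takes both a positive and a negative value on it. We claim that one plan serves all prices in a coherent set. At level $n$, one control minimizes $c\cdot Bu$ throughout the set, and (\ref{Eq:Margin}) applies. On a coherent set at level $i-1$, the roots can be ordered pointwise. List those from $-R_i$ to $R_i$ as $\zeta_0\le\zeta_1\le\cdots$. For each $j$, the union of the graphs of $\zeta_j$ and $\zeta_{j+1}$ over the set is coherent at level $i$, so it is served by a plan $P_j$. The list of these plans proves the claim, with width at most $(m+2)^{2^{n-2}}$. The sets $\{1\}$ and $\{-1\}$ are coherent, so Lemma \ref{Lem:Controller} applies.
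\end{proof}

\subsection{The Upper Bound}

To remove the dependence on $m$, we use controls that are only nearly optimal. The exponent comes from the next inequality, in which coordinates are numbered from $0$.

\begin{lemma}
\label{Lem:Zonotope}
Let $d\ge1$, and let $b_1,b_2,\dots\in\mathbb R^{d+1}$ be a finite list with $\sum_l|b_l|\le1$. There is a function $\Lambda:[0,1]\to[0,\infty]$, whose integral is bounded in terms of $d$ alone, with the following property. Suppose that $p=(1,\gamma,\eta)\in\{1\}\times[0,1]\times[0,1]^{d-1}$, $|z_l|\le1$, $\sigma>0$, and
\[
v:=\sum_lz_lb_l=v_0e_0+v_1e_1,\qquad\sum_l|z_l|\,|p\cdot b_l|\le\sigma .
\]
Then $|v_1|\le\Lambda(\gamma)\,\sigma^{2^{-d}}$.
\end{lemma}

\begin{proof}
Constants in this proof depend only on $d$. For an ordered tuple $\tau=(l_1,\dots,l_j)$, put $b_\tau=b_{l_1}\wedge\dots\wedge b_{l_j}$. Let $\gamma_\tau\in\mathbb R$ minimize $|b_\tau\wedge(e_1-\gamma e_0)|$. By Pythagoras' theorem,
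\begin{equation}
\label{Eq:Pyth}
|b_\tau\wedge(e_1-\gamma e_0)|\ge|\gamma-\gamma_\tau|\,|b_\tau\wedge e_0| .
\end{equation}
Let the measure $\nu$ place mass $|b_\tau|$ at $\gamma_\tau$, for every tuple of length $1,\dots,d$. Its total mass is at most $d$. Put
\[
M(\gamma)=1+\sup_{\rho>0}\nu([\gamma-\rho,\gamma+\rho])/\rho .
\]
The weak type $(1,1)$ inequality of Hardy and Littlewood says that the set where this supremum exceeds $t$ has length at most $C/t$. Hence $\int_0^1\sqrt M\le C$. We show that $\Lambda=C\sqrt M$ works. Since $|v_1|\le1$, we may assume $\sigma\le1$, $v_1\ne0$ and $M=M(\gamma)<\infty$.

Put $z_\tau=|z_{l_1}\cdots z_{l_j}|$, $V_0=1$ and $V_j=\sum_\tau z_\tau|b_\tau|$, where sums over $\tau$ run over $j$-tuples. Note that $V_1\ge|v_1|$. Let $\iota$ denote contraction with $p$. Expanding it gives
\begin{equation}
\label{Eq:Contract}
\sum_\tau z_\tau|\iota b_\tau|\le j\sigma V_{j-1}.
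\end{equation}
In top degree $|\iota b_\tau|=|p||b_\tau|\ge|b_\tau|$, so $V_{d+1}\le(d+1)\sigma V_d$. Let $k\le d$ be the least index with $V_{k+1}\le2(d+1)\sigma V_k$. If $k=0$, then $|v_1|\le C\sigma$ and we are done.

Otherwise let $1\le j\le k$. By the minimality of $k$, the right side of (\ref{Eq:Contract}) is at most $V_j/2$. The identity $b_\tau=\iota(e_0\wedge b_\tau)+e_0\wedge\iota b_\tau$ then gives
\[
\sum_\tau z_\tau|b_\tau\wedge e_0|\ge\frac{V_j}{2|p|}.
\]
Next, $v_1(e_1-\gamma e_0)=v-(p\cdot v)e_0$ and $|p\cdot v|\le\sigma$. So (\ref{Eq:Pyth}) gives
\[
|v_1|\sum_\tau z_\tau|b_\tau\wedge e_0|\,|\gamma-\gamma_\tau|\le V_{j+1}+\sigma V_j .
\]
Since $z_\tau|b_\tau\wedge e_0|\le|b_\tau|$, Markov's inequality shows that $\nu$ has mass at least $V_j/(4|p|)$ within distance $4|p|(V_{j+1}+\sigma V_j)/(|v_1|V_j)$ of $\gamma$. Therefore
\[
|v_1|V_j^2\le16|p|^2M\,(V_{j+1}+\sigma V_j).
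\]
The last factor is at most $2V_{j+1}$ for $j<k$, and at most $C\sigma V_k$ for $j=k$. For a suitable $C$, the numbers $y_j=|v_1|V_j/(CM)$ thus satisfy $y_j^2\le y_{j+1}$ for $j<k$, and $y_k\le\sigma$. Hence $y_1\le\sigma^{2^{1-d}}$, and $v_1^2\le|v_1|V_1\le CM\sigma^{2^{1-d}}$.
\end{proof}

Put $\delta=\epsilon/(n2^{n+3})$. For $u\in\{u^-,u^+\}^m$, define
\[
f_u(c)=\delta\|c\|_1+c\cdot Bu-\min_{u'\in\mathcal U^m}c\cdot Bu' .
\]
Let $\mathcal B$ be the list of the vectors $\pm\delta e_i$ and $\pm(u^+-u^-)b$, for nodes $i$ and arcs $b$. Each $f_u(c)$ is the sum of $(c\cdot b)^+$ over a sublist of $\mathcal B$. Each component of $Bu$ ranges over an interval of length at most $2L=2$, so $\sum_{b\in\mathcal B}|b|\le C$.

The \emph{dyadic intervals} are $[-1,1]$ and $\pm[2^k,2^{k+1}]$ for $k\ge0$. Let $\mathcal F_n$ be the set of the functions $f_u$. Let $\mathcal F_{i-1}$ consist of all functions
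\begin{equation}
\label{Eq:Eliminate}
c\longmapsto\min_{\gamma\in I}\big[\pi f(c,\gamma)+(1-\pi)\hat f(c,\gamma)\big],
\end{equation}
where $f,\hat f\in\mathcal F_i$, $0\le\pi\le1$, and $I\subseteq[-R_i,R_i]$ is dyadic. These functions are convex, and are positive at all prices.

\begin{lemma}
\label{Lem:Partition}
Let $2\le i\le n$ and let $c$ be a level $i-1$ price. There are points $-R_i=\gamma_0<\dots<\gamma_{H+1}=R_i$, including all dyadic endpoints in this range, such that
\[
f(c,\gamma_{j+1})\le2f(c,\gamma_j)\ \text{ for all $j$ and all }f\in\mathcal F_i,\qquad H\le C\kappa^{\theta_n}(\log2\kappa)^{2^{n-2}} .
\]
\end{lemma}

\begin{proof}
Put $d=2^{n-i}$. Unfolding (\ref{Eq:Eliminate}) along a binary tree gives
\[
f(c,\gamma)=\min_\eta\sum_{l=1}^{d}\pi_lf_{u_l}(c^l),\qquad\pi_l\ge0,\quad\sum_l\pi_l=1 .
\]
Here $\eta$ has $d-1$ entries, one for each internal vertex, and each ranges over a dyadic interval. The level $n$ price $c^l$ consists of $c$, $\gamma$, and the entries of $\eta$ on the path to leaf $l$. A \emph{pattern} is a choice of dyadic intervals for $\gamma$ and for the entries of $\eta$. There are at most $C(\log2\kappa)^d$ patterns.

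Fix a pattern, and reparametrize each of its intervals affinely by $[0,1]$. Let $r_l$ be the minimum of $\|c^l\|_\infty$ over the resulting cube; the maximum is at most $2r_l$. For $b\in\mathcal B$, the affine function $c^l\cdot b/r_l$ is bounded by $C|b|$ on the cube. It therefore equals $p\cdot\hat b$, where $p=(1,\gamma,\eta)$ and $|\hat b|\le C|b|$. Dividing $f(c,\cdot)$ by $\sum_l\pi_lr_l$, we obtain
\[
g(\gamma)=\min_{\eta\in[0,1]^{d-1}}\sum_{\hat b}\zeta_{\hat b}\,(p\cdot\hat b)^+\ \ge\ \delta,\qquad0\le\zeta_{\hat b}\le1 .
\]
The list of vectors $\hat b$ depends only on $c$ and the pattern, and its total length is at most a constant $C'$. Adjoin to it $C'e_k$ and $C'(e_k-e_0)$ for $2\le k\le d$.

Let $g$ be differentiable at $\gamma\in(0,1)$, with minimizer $\eta$. Then $(g'(\gamma),0)$ is the sum of a subgradient of the minimized function and a normal vector of the constraint on $\eta$. The subgradient is given by coordinates $1,\dots,d$ of a vector $\sum z_{\hat b}\hat b$ with $0\le z_{\hat b}\le1$ and $\sum z_{\hat b}|p\cdot\hat b|=g(\gamma)$. The normal vector has entries of size at most $C'$, supported where $\eta$ equals $0$ or $1$. It is thus given by a combination, with coefficients in $[-1,1]$, of adjoined vectors orthogonal to $p$. Lemma \ref{Lem:Zonotope}, applied to the list scaled by a constant, yields
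\[
|g'(\gamma)|\le C\Lambda(\gamma)g(\gamma)^{2^{-d}},\qquad\text{so}\qquad|(\log g)'(\gamma)|\le C\Lambda(\gamma)\,\delta^{2^{-d}-1}\le C\Lambda(\gamma)\,\kappa^{\theta_n}.
\]
The function $\Lambda$ is the same for all $f$ with this pattern. Return to the original variable and sum over patterns. We get one function on $[-R_i,R_i]$, with integral at most $C\kappa^{\theta_n}(\log2\kappa)^d$, that bounds $|\partial_\gamma\log f(c,\gamma)|$ almost everywhere for each $f\in\mathcal F_i$. Cut the range at the dyadic endpoints and each time this integral grows by $\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Upper}]
We construct, for each level $i$ price $c$, a plan $P(c)$ that serves every level $i$ price $\tilde c$ satisfying
\begin{equation}
\label{Eq:Dominate}
\|c\|_\infty\le4\|\tilde c\|_\infty\qquad\text{and}\qquad f(\tilde c)\le2^if(c)\ \text{ for all }f\in\mathcal F_i .
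\end{equation}
At level $n$, let $P(c)$ be a vector $u\in\{u^-,u^+\}^m$ minimizing $c\cdot Bu$. Then $f_u(\tilde c)\le2^n\delta\|c\|_1\le\epsilon\|\tilde c\|_1/2$, so $u$ serves $\tilde c$ by (\ref{Eq:Margin}).

At level $i-1$, take the points of Lemma \ref{Lem:Partition} and let $P(c)$ be the list of plans $P(c,\gamma_j)$, $0\le j\le H$. Let $\tilde c$ satisfy (\ref{Eq:Dominate}) at level $i-1$. Fix $j\le H+1$ and a dyadic interval $I\subseteq[-R_i,R_i]$ containing $\gamma_j$. For $f\in\mathcal F_i$, the set
\[
I_f=\{\gamma\in I: f(\tilde c,\gamma)\le2^{i-1}f(c,\gamma_j)\}
\]
is compact and convex. Suppose that $I_f\cap I_{\hat f}=\emptyset$, allowing $f=\hat f$. By the minimax theorem, some convex combination $F$ of $f$ and $\hat f$ satisfies
\[
\min_{\gamma\in I}F(\tilde c,\gamma)>2^{i-1}F(c,\gamma_j)\ge2^{i-1}\min_{\gamma\in I}F(c,\gamma).
\]
This contradicts (\ref{Eq:Dominate}) for a function of the form (\ref{Eq:Eliminate}). So the intervals $I_f$ meet pairwise, and hence have a common point $\tilde\gamma_j$.

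The points $\gamma_j,\gamma_{j+1}$ share a dyadic interval. By this and Lemma \ref{Lem:Partition}, both $(\tilde c,\tilde\gamma_j)$ and $(\tilde c,\tilde\gamma_{j+1})$ satisfy (\ref{Eq:Dominate}) at level $i$ with respect to $(c,\gamma_j)$. Also $\tilde\gamma_0\le-R_i/2$ and $\tilde\gamma_{H+1}\ge R_i/2$. Thus $P(c)$ serves $\tilde c$. Pad all lists to a common width, and apply Lemma \ref{Lem:Controller} to $P(1)$ and $P(-1)$, using $\log K\le C\log2\kappa$.
\end{proof}

\subsection{The Lower Bound}

We will exhibit about $\kappa^{\theta_n}$ exchange rates between two goods at which the disturbance can move stock unnoticed. Each such rate enlarges the set of reachable states by a constant factor.

\emph{The network.} Put $\ell=5\cdot100^5$, $\Gamma=4\ell n$ and $\Omega=72n^2\Gamma$. Take integers $r\ge2$ and $q\ge r^2$, and put $\lambda=1/r$ and $\mu=1/q$. Let
\[
\mathcal V_s=\{0,\pm\lambda^s,\pm\lambda^{s+1},\dots,\pm\lambda^E\}^n .
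\]
The columns of $B=D$ are the vectors
\begin{equation}
\label{Eq:Arcs}
a-N\lambda^{2s}e_i/\Omega,\qquad s\in\{0,\dots,E/2\},\quad a\in\mathcal V_s,\quad1\le i\le n,\quad N\in\mathbb Z,\ |N|\le n\Gamma r^s .
\end{equation}
The alphabets are $\mathcal W=\mu\mathbb Z\cap[-1,1]$ and $\mathcal U=\mu\mathbb Z\cap[-1-\mu,1+\mu]$. Clearing denominators gives integer data, and changes neither $S/L$ nor the condition number.

For each $s$ there are at most $Cr^s$ arcs, each of maximum norm at most $2\lambda^s$. So $\sum_b\|b\|_\infty\le C_0$, where $C_0\ge1$ depends only on $n$, and $L\le3C_0$. The unit vectors are arcs, so $\epsilon\ge\mu$. The condition number is thus at most $3C_0q$.

All statements below hold once $q$ is large enough in terms of $n$ and of a parameter $\alpha\ge1$, where it appears. No constant depends on $r$ or $q$.

\emph{Runs.} Fix a controller that confines with storage $S$, and let $x(0)=0$. There is a finite disturbance sequence after which no continuation leaves $[-S,S]^n$. Otherwise we could concatenate continuations and leave it infinitely often. Only finitely many states can be reached afterwards, since they lie in a lattice. Continue to one of largest maximum norm $X\le S$. We have $X\ge1$, because the disturbance on the arc $e_1$ can be $1$ or $-1$.

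The network is symmetric under permuting the nodes and under reversing all signs. About the sensors we use only that equal values, or values of the same strict sign, give equal readings. We may therefore assume that $x_1=X$ in the state just reached.

A \emph{run} is a finite closed loop continuation from this point. Every run stays in $[-X,X]^n$. We write $x(g)$ for the final state of a run $g$. Since the controller is deterministic, $w(t)$ may be chosen with knowledge of $u(t)$. To \emph{idle} on an arc is to choose the disturbance letter nearest to the control letter. The idle arcs together move the state by at most $C_0\mu\le\lambda$ per step.

\emph{Prices.} From now on, a price is a vector $c\in\{\Omega\}\times[0,\Gamma]^{n-1}$. Put $o=e_1/\Omega$, so that $c\cdot o=1$, and put $\omega=3n\Gamma X/\Omega=X/(24n)$. Since runs stay in $[-X,X]^n$, along any part of a run
\begin{equation}
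\label{Eq:Capital}
c\cdot\Delta x\ge-X\quad\Longrightarrow\quad\Delta x_1\ge-\omega .
\end{equation}
Let $J\subseteq\{2,\dots,n\}$. A \emph{$J$-box} is a set of prices in which the components outside $J$ are fixed, and each component in $J$ ranges over an interval of length $4\ell|J|$ with integer endpoints. An extension of a run is \emph{$J$-admissible} if $x_1\ge X/4$ throughout it, and each node outside $J\cup\{1\}$ moves by at most $3\lambda$ per step. It is then also admissible for every larger set.

\begin{lemma}
\label{Lem:Trade}
Let $j\in J$ and $\gamma\in\{0,\dots,\Gamma\}$. Suppose that a run ends with $x_1\ge X/4+\omega$ and $x_j=\varsigma Y$, where $\varsigma=\pm1$ and $Y\ge1$. It has a $J$-admissible extension of duration $t\le4\sqrt q\,Y$ such that $\Delta x_1\ge-\omega$ and
\[
\|\Delta x-\varsigma\chi(e_j-\gamma o)\|_\infty\le C_0\mu t,
\]
where either $\chi\ge\sqrt q\,Y$ (a purchase) or $-Y/2\le\chi\le-Y/4$ (a sale).
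\end{lemma}

\begin{proof}
Put $t=2\lceil\sqrt q\,Y\rceil$, and consider the extension that idles on all arcs for $t$ steps. Its state drifts by at most $4C_0Y/\sqrt q\le\min\{Y/4,\omega/2\}$. The vector $b=e_j-\gamma o$ is an arc. In each step, the idle letter on $b$ can be changed, in at least one direction, by any multiple of $\mu$ up to $1$. So either half of the steps allow us to add such multiples of $\varsigma b$ to the state, or half allow us to subtract them. In the first case add a total of $t/2$. In the second subtract a total between $Y/4$ and $Y/2$.

We check by induction on time that the readings, and hence the controls, are those of the idle extension. Only nodes $1$ and $j$ are affected, and $\varsigma x_j\ge Y/4$. If the readings have agreed so far, the current state belongs to a run, so $|x_j|\le X$. The amount traded so far is then at most $3X$. Thus $x_1$ has changed by at most $3\Gamma X/\Omega+\omega/2\le\omega$, and it remains at least $X/4$.
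\end{proof}

A \emph{score} on a $J$-box $Q$ is a function $\Phi_c(g)=c\cdot x(g)+\phi(g)$, defined for $c\in Q$ and for $g$ in a family of runs, with three properties:
\begin{itemize}
\item The family is closed under $J$-admissible extension.
\item Each step of such an extension lowers $\phi$ by at most $2\alpha\mu$.
\item For each $c\in Q$, the maximum $G(c)=\max_g\Phi_c(g)$ is attained, and every maximizer ends with $x_1\ge X/2$.
\end{itemize}
The function $G$ is convex and continuous.

\begin{lemma}
\label{Lem:Growth}
Let $x$ be the final state of a maximizer of a score at $c\in Q$. Let $j\in J$ satisfy $\|x_J\|_\infty\le q^2(1+|x_j|)$, and let $c_j$ be at distance at least $\ell$ from the ends of its interval. Then there is a sign $\varsigma$ such that
\[
G(c')\ge G(c)+\Gamma q^2\qquad\text{for all }c'\in Q\text{ with }\varsigma(c'_j-c_j)\ge\ell .
\]
\end{lemma}

\begin{proof}
Extend the maximizer by one step, with disturbance $1$ or $-1$ on the arc $e_j-\lceil c_j\rceil o$ and idling elsewhere. The two outcomes at node $j$ differ by $2$, and their midpoint is within $2$ of $x_j$. One of them is therefore $\varsigma Y_0$, with $\varsigma=\pm1$ and $Y_0\ge\max\{1,(1+|x_j|)/3\}$. Choose that one. The step lowers $\Phi_c$ by at most $4$, and $x_1$ by at most $\omega$.

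For $k=1,\dots,5$, apply Lemma \ref{Lem:Trade} with an integer $\gamma$ such that $100^k\le\varsigma(\gamma-c_j)\le100^k+1$. Its hypothesis on $x_1$ holds because $6\omega\le X/4$. Let $\varsigma Y_k$ be the resulting inventory of node $j$. We claim that each trade is a purchase, and that after it
\begin{equation}
\label{Eq:Deficit}
\Phi_c\ge G(c)-4\cdot100^kY_k .
\end{equation}
This inequality holds for $k=0$. In trade $k$, the drift and the change of $\phi$ together cost at most $(2\Omega C_0+2\alpha)\mu t\le Y_{k-1}$. A sale would thus raise $\Phi_c$ by at least $(100^k/4-1)Y_{k-1}>4\cdot100^{k-1}Y_{k-1}$, taking it above $G(c)$. So the trade is a purchase, and $Y_k\ge\chi\ge\sqrt q\,Y_{k-1}$. It lowers $\Phi_c$ by at most $(100^k+2)Y_k$, which proves (\ref{Eq:Deficit}).

Now $Y_5\ge q^{5/2}Y_0$. The whole extension lasts at most $21Y_5$ steps, so every other node of $J$ ends with magnitude at most $3q^2Y_0+21C_0\mu Y_5\le Y_5/(n\Gamma)$. Evaluating this run at $c'$ gives
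\[
G(c')\ge G(c)+(\ell-4\cdot100^5-1)Y_5\ge G(c)+\Gamma q^2 .\qedhere
\]
\end{proof}

The next lemma provides the separation of scales announced in the Introduction.

\begin{lemma}
\label{Lem:Separation}
Consider a score on a $J$-box $Q$, with $J\ne\emptyset$. There are a node $i\in J$, a unit interval $I$ with integer endpoints, and $(J\setminus\{i\})$-boxes $Q_\gamma\subset Q$, $\gamma\in I$, as follows. The boxes differ only in their fixed component $c_i=\gamma$, and lie at distance at least $1$ from the relative boundary of $Q$. Moreover:
\begin{enumerate}
\item[(a)] Every maximizer at a price in $Q_\gamma$ ends with $|x_i|\ge q^2$ and $|x_i|\ge q^2|x_j|$ for $j\in J\setminus\{i\}$.
\item[(b)] If $g$ has the largest value $M$ of $|x_i|$ among these maximizers, then
$G(c)-\Phi_c(g)\le2n\Gamma M/q^2$ for all $c\in Q_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $J=\{i\}$, apply Lemma \ref{Lem:Growth} at the midpoint $c$ of $Q$, and let $I=c_i+\varsigma[\ell,\ell+1]$. A maximizer at a price $c'$ with $c'_i\in I$ satisfies $\Gamma q^2\le G(c')-G(c)\le\Gamma|x_i|$, which is (a).

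Let $|J|\ge2$. For $j\in J$, the function $m_j(\gamma)=\min\{G(c):c\in Q,\ c_j=\gamma\}$ is convex. Let $I_j$ be the $j^{th}$ interval of $Q$, shortened by $\ell$ at each end. Let $\bar m$ be the largest value of any $m_j$ on its interval $I_j$. It is attained by some $m_i$ at an endpoint of $I_i$. Let $I$ be the unit interval just beyond that endpoint. By convexity, $m_i\ge\bar m$ on $I$. Define $Q_\gamma$ by setting $c_i=\gamma$ and shortening each other $I_j$ by a further $\ell$ at each end.

For $c\in Q_\gamma$ and $j\in J\setminus\{i\}$, we have $G(c)\ge\bar m\ge m_j(c_j\pm\ell)$. So the conclusion of Lemma \ref{Lem:Growth} fails for both signs, and every maximizer at $c$ has $\|x_J\|_\infty>q^2(1+|x_j|)$. Since this holds for all such $j$, the norm is attained at $i$. This proves (a).

For (b), let $g$ be a maximizer at $c^0\in Q_\gamma$ and $g'$ one at $c$. Then
\[
G(c)-\Phi_c(g)\le(c-c^0)\cdot(x(g')-x(g))\le2n\Gamma M/q^2 .\qedhere
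\]
\end{proof}

\emph{Composite arcs.} Put $E_k=2^{2^k}$, so that $E_k=E_{k-1}^2$ and $E_{n-2}=E$. Let $Q$ be a $J$-box with $|J|=k$. A vector $v$ is a \emph{composite arc for $Q$} if $c\cdot v=0$ on $Q$ and
\[
v=a-N\lambda^{sE_k}o,
\]
where $N$ and $s\ge1$ are integers, $sE_k\le E$, and $a\in\mathcal V_s$ vanishes on $J\cup\{1\}$.

\begin{lemma}
\label{Lem:Split}
Let $v$ be a composite arc for $Q$. If $k=0$, then $v$ is an arc and $\|v\|_\infty\le\lambda$. If $k\ge1$, then for any $i$, $I$, $Q_\gamma$ as in Lemma \ref{Lem:Separation}, there is $\gamma\in I$ such that $v$ is a sum of two composite arcs for $Q_\gamma$.
\end{lemma}

\begin{proof}
If $k=0$, then $|N|\lambda^{2s}=|c\cdot a|\le n\Gamma\lambda^s$, which gives both assertions. Otherwise put $s'=sE_{k-1}$, so that $s'E_{k-1}=sE_k$. Choose $\gamma\in I$ and $N'\in\mathbb Z$ with $N\lambda^{sE_k}=(N'+\gamma)\lambda^{s'}$. Then $v=v'+v''$, where
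\[
v'=(a-\lambda^{s'}e_i)-N'\lambda^{sE_{k-1}}o,\qquad v''=\lambda^{s'}e_i-\gamma\lambda^{s'}o .
\]
Both have value zero on $Q_\gamma$. The first has the required form with parameter $s$. The second has it with parameter $s'$, since $\gamma\lambda^{s'}$ is an integer multiple of $\lambda^{s'E_{k-1}}$.
\end{proof}

\emph{Concealment.} An extension \emph{conceals $z$ from $J$} if the same controls, applied in open loop from the same state with some disturbance sequence, produce a \emph{twin} trajectory $\tilde x$ such that:
\begin{itemize}
\item $\tilde x$ and $x$ give the same readings at the nodes of $J$ at all times;
\item $\tilde x-x$ changes by at most $\lambda$ per step in maximum norm, and equals $z$ at the end.
\end{itemize}
Every extension conceals $0$. If two consecutive extensions conceal $z$ and $z'$ from $J$, and $z_J=0$, then their concatenation conceals $z+z'$ from $J$.

For a $J$-box $Q$, call a run \emph{$(Q,\alpha,T)$-tight} if it ends with $|x_j|\le\alpha\mu T$ for all $j\in J$, and each of its $J$-admissible extensions, of duration $t$ say, satisfies
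\[
c\cdot\Delta x\le\alpha\mu(T+t)\qquad\text{for all }c\in Q .
\]

\begin{lemma}
\label{Lem:Conceal}
For $0\le k\le n-2$ and $\alpha\ge1$, there is a positive integer $\beta=\beta(k,\alpha)$, depending also on $n$, with the following property. Let $|J|=k$, let $v$ be a composite arc for a $J$-box $Q$, and let $T$ be an integer with $1\le T\le\sqrt q\,X$. Let $h$ be a $(Q,\alpha,T)$-tight run ending with $x_1\ge X/2+2k\omega$. Then $h$ has a $J$-admissible extension of duration at most $\beta T$ that conceals each of $v,2v,\dots,Tv$ from $J$ and satisfies
\begin{equation}
\label{Eq:Loss}
|c\cdot\Delta x|\le\beta\mu T\qquad\text{for all }c\in Q .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, then $v$ is an arc. For $T$ steps, choose disturbance $0$ on $v$ and idle elsewhere. The value changes by at most $2\Omega C_0\mu$ per step, so we take $\beta=\lceil2\Omega C_0\rceil$. The extension is admissible by (\ref{Eq:Capital}) and $\|v\|_\infty\le\lambda$. Replacing $0$ by $-1$ in any number of steps gives the twins.

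Let $k\ge1$, and put
\[
\beta'=\beta(k-1,2\alpha),\quad\alpha''=2\alpha(1+\beta')+2\beta',\quad\beta''=\beta(k-1,\alpha''),\quad\rho=(1+2\alpha)(\beta'+\beta'')+1 .
\]
Consider the runs $g$ obtained from $h$ by a $J$-admissible extension. Let $t(g)$ be the duration of that extension, and let $\tau(g)$ be the largest integer $\tau\le2T$ such that it conceals $0,v,\dots,\tau v$ from $J$. Further extension does not decrease $\tau(g)$. Define
\[
\Phi_c(g)=c\cdot x(g)+\rho\mu\,\tau(g)-2\alpha\mu\,t(g).
\]

\emph{Step 1: choosing a maximizer.} If $\Phi_c(g)\ge\Phi_c(h)$, then the definition and the tightness of $h$ give
\begin{equation}
\label{Eq:Max}
c\cdot\Delta x\ge-2\rho\mu T,\qquad t(g)\le(1+2\rho)T .
\end{equation}
So maximizers exist, and by (\ref{Eq:Capital}) they end with $x_1\ge X/2+(2k-1)\omega$. Thus $\Phi$ is a score. Take $i$ and $I$ from Lemma \ref{Lem:Separation}, and put $J'=J\setminus\{i\}$. Take $\gamma$ and the decomposition $v=v'+v''$ from Lemma \ref{Lem:Split}. Let $g$ and $M$ be as in Lemma \ref{Lem:Separation}(b), with $g$ a maximizer at $c^0\in Q_\gamma$.

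For the extension from $h$ to $g$, the affine function $c\mapsto c\cdot\Delta x$ is at most $\alpha(2+2\rho)\mu T$ on $Q$, and at least $-2\rho\mu T$ at $c^0$. Since $c^0$ is at distance at least $1$ from the boundary of $Q$,
\[
\|\Delta x_J\|_1\le\big(\alpha(2+2\rho)+2\rho\big)\mu T .
\]
Together with (\ref{Eq:Max}), this gives a constant $\beta(k,\alpha)$ such that (\ref{Eq:Loss}) holds, $t(g)\le\beta T$, and $M\le\beta\mu T$. It remains to prove $\tau(g)\ge T$. We suppose otherwise, and improve on $g$.

\emph{Step 2: concealing the two summands in turn.} Put $T'=\lceil M/\sqrt q\rceil$. Since $q^2\le M\le\beta\mu T$, we have
\[
T'\le2M/\sqrt q\le T,\qquad2n\Gamma M/q^2\le\mu T' .
\]
By Lemma \ref{Lem:Separation}(b), a $J'$-admissible extension of $g$ of duration $t$ has $c\cdot\Delta x\le\mu T'+2\alpha\mu t$ on $Q_\gamma$. With part (a), this shows that $g$ is $(Q_\gamma,2\alpha,T')$-tight. Extend $g$ by applying the induction hypothesis to $v'$.

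By (\ref{Eq:Loss}), this extension changes each value on $Q_\gamma$ by at most $\beta'\mu T'$, and hence each component in $J'$ by at most $2\beta'\mu T'$. It lasts at most $\beta'T'$ steps, and lowers $x_1$ by at most $\omega$ by (\ref{Eq:Capital}). The new run is therefore $(Q_\gamma,\alpha'',T')$-tight and ends with $x_1\ge X/2+2(k-1)\omega$. Extend it by applying the induction hypothesis to $v''$.

\emph{Step 3: the improvement.} Together the two extensions conceal $v,2v,\dots,T'v$ from $J'$. During them, node $i$ moves by at most $4\lambda(\beta'+\beta'')T'<M$, both in the run and in each twin. Its reading never changes, so these vectors are also concealed from $J$. Hence $\tau$ increases by at least $T'$, and $\Phi_{c^0}$ increases by at least
\[
\rho\mu T'-(1+2\alpha)(\beta'+\beta'')\mu T'>0 .
\]
This contradicts the choice of $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Lower}]
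Put $\beta=\beta(n-2,1)$ and $q=8\beta r^E$. Take $r$ as large as possible subject to $3C_0q\le\kappa$. Then $r^{E-1}\ge\kappa^{\theta_n}/C$.

On the family of all runs, $\Phi_c(g)=c\cdot x(g)$ is a score on any $\{2,\dots,n\}$-box. Indeed, its maximizers end with $x_1\ge X-\omega$ by (\ref{Eq:Capital}). Apply Lemma \ref{Lem:Separation}, and label the resulting node $2$. Fix the components $c_3,\dots,c_n$ of some price in the boxes $Q_\gamma$, and let $c(\gamma)\in Q_\gamma$ have these components. Let $\xi(\gamma)$ be the final inventory of node $2$ for a maximizer at $c(\gamma)$. It is a subgradient of $\gamma\mapsto G(c(\gamma))$, so $\xi$ is nondecreasing. Also $1\le|\xi|\le X$.

Put $\sigma=\lambda^{E-1}$, and let $\gamma$ be a multiple of $\sigma$ in the interior of $I$. Then $v=\lambda(e_2-\gamma o)$ is a composite arc for $Q_\gamma$, with $s=1$. Take $g$ and $M\ge|\xi(\gamma)|$ from Lemma \ref{Lem:Separation}(b), and put $T=\lfloor M/(10\beta\lambda)\rfloor$. Then
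\[
M/(20\beta\lambda)\le T\le\sqrt q\,X,\qquad2n\Gamma M/q^2\le\mu T .
\]
So $g$ is $(Q_\gamma,1,T)$-tight. Lemma \ref{Lem:Conceal} gives an extension, ending at a state $y$, that conceals $Tv$ from $\{3,\dots,n\}$ and lasts at most $M/(10\lambda)$ steps.

In the extension and in its twin, node $2$ moves by at most $2M/5$, so it keeps its sign. Node $1$ is at least $X/4$ in the extension and differs by at most $M/10\le X/10$ in the twin. Thus all readings agree, and the twin is itself a closed loop trajectory. Both $y$ and $y+Tv$ are therefore final states of runs. Their common value at $c(\gamma)$ is at least $G(c(\gamma))-2\beta\mu T$.

Comparing $y+Tv$ with the maximizer at $c(\gamma+\sigma)$, and $y$ with the one at $c(\gamma-\sigma)$, gives
\[
\xi(\gamma+\sigma)\ge y_2+\lambda T-2\beta\mu T/\sigma,\qquad\xi(\gamma-\sigma)\le y_2+2\beta\mu T/\sigma .
\]
Since $4\beta\mu/\sigma=\lambda/2$, it follows that
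\[
\xi(\gamma+\sigma)-\xi(\gamma-\sigma)\ge\frac{\lambda T}{2}\ge\frac{|\xi(\gamma)|}{40\beta}.
\]
The interval $I$ contains $r^{E-1}+1$ multiples of $\sigma$. On a consecutive half of them $\xi$ has one sign. Traversed in the appropriate direction, these values of $|\xi|$ grow by a factor of at least $1+1/(40\beta)$ every two steps. Hence
\[
S\ge X\ge\Big(1+\frac1{40\beta}\Big)^{r^{E-1}/4-1}.
\]
As $L\le3C_0$, the theorem follows.
\end{proof}

\section{Discussion}
\label{Sec:Discussion}

\subsection{Connections to Set Inclusion and Orthant Conditions}

The strict orthant condition of \cite{TB} gives storage of order $L$ with binary sensors and no memory, and it is shown there to imply (\ref{Eq:Interior}). Condition (\ref{Eq:Interior}) alone gives storage of order $L$ with exact sensors, by Remark \ref{Rem:Full}. Our results describe the case in which the weaker condition is combined with the weaker sensors.

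The use of elapsed time in place of an unmeasured magnitude is an old idea. It appears in adaptive delta modulation \cite{Jayant} and in age-based scheduling \cite{LES}. The geometric windows in Lemma \ref{Lem:Controller} also recall the logarithmic quantizers of \cite{EM}.

\subsection{Connections to Convex Approximation and Quantifier Elimination}

For $n=2$, the exponent $1/2$ reflects the classical fact that a convex body of unit size in the plane is approximated to accuracy $1/\kappa$ by a polygon with $O(\sqrt\kappa)$ sides \cite{Dudley}. Each further node adds an elimination step. The proof of Theorem \ref{Thm:Poly} uses the linear case of Collins' cylindrical decomposition \cite{Collins}, and the proof of Theorem \ref{Thm:Upper} uses an approximate version. The weighting of tuples by volume in Lemma \ref{Lem:Zonotope} follows the idea of volume sampling \cite{DRVW}.

The exponent arises from two doublings. Each elimination combines two functions, so $n-2$ of them produce $2^{n-2}$ variables. Each variable then costs a square root in Lemma \ref{Lem:Zonotope}. The first doubling is familiar from lower bounds for real quantifier elimination \cite{DH}, where one subformula is used twice. In Lemma \ref{Lem:Conceal} the disturbance does the same with time: it uses the small inventories twice, at different prices, before the sensor of a large inventory can react.

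\section{Illustrative Examples}
\label{Sec:Examples}

\subsection{Two Warehouses}

Let two warehouses have one supply arc each and a transshipment arc between them:
\[
B=D=\begin{bmatrix}1&0&1\\0&1&-1\end{bmatrix},\qquad\mathcal W=\{-q,\dots,q\},\qquad\mathcal U=\{-q-1,\dots,q+1\},\qquad q\ge4 .
\]
Here $\epsilon=1$ and $\kappa=L=4q+2$.

No memoryless function of the readings confines this network. For each of the six prices $\pm(1,2)$, $\pm(2,1)$, $\pm(1,-1)$, some disturbance has $c\cdot Dw=4q$. The controller must then sometimes use a control with $c\cdot Bu\ge4q>3(q+1)$. This forces $u$ to have the sign pattern of $B^Tc$. The six patterns are distinct, but there are only four pairs of readings.

Plans of width two suffice, however. Let $P^+$ list $q+1$ times the vectors $(-1,1,-1)$, $(-1,-1,-1)$, $(-1,-1,1)$. These minimize $(1,\gamma)\cdot Bu$ for $\gamma\le0$, $0\le\gamma\le1$ and $\gamma\ge1$, respectively. Let $P^-$ list their negatives in reverse order. Lemma \ref{Lem:Controller} gives storage polynomial in $q$.

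\subsection{Composite Arcs with Three and Four Nodes}

Take $r=10$ and $n=3$ in (\ref{Eq:Arcs}). With $I=[0,1]$, Lemma \ref{Lem:Split} realizes the exchange rate $0.537$ as
\[
0.1(e_2-0.537\,o)=(0.1e_2-0.01e_3-0.05\,o)+0.01(e_3-0.37\,o).
\]
One of ten arcs of size $10^{-1}$ supplies the first digit. One of a hundred arcs of size $10^{-2}$ supplies the other two. Thus arcs of bounded total size offer $10^3$ rates at speed $10^{-1}$, and neighboring rates matter once the margin is small compared with $10^{-4}$. This accounts for $\theta_3=3/4$.

With four nodes, the splitting produces arcs of sizes $10^{-1}$, $10^{-2}$, $10^{-4}$ and $10^{-8}$. They supply $1+2+4+8=15$ digits, against a margin of order $10^{-16}$, which accounts for $\theta_4=15/16$.

\section{Conclusions \& Future Work}
\label{Sec:Conclusions}

For finite alphabet networks with a fixed number of nodes, a positive margin and one threshold sensor per node, we determined the exponent of $\kappa$ in the logarithm of the worst-case storage under deterministic control. Finite state controllers attain it, and unlimited memory does not improve it. Fixing the number of arcs as well reduces the storage to a polynomial in $\kappa$.

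A polylogarithmic factor separates Theorems \ref{Thm:Upper} and \ref{Thm:Lower}, and we have not proved that the degree in Theorem \ref{Thm:Poly} is sharp. It would also be of interest to find the exact degree for a given transportation graph, and to quantify the gain from additional thresholds.

\end{document}
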